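# Stable random matrix ensembles of maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximization of the nonextensive $q$ entropy has been proposed as a source of invariant Lévy matrices. We determine the level densities of the orthogonal invariant $\alpha$-stable ensembles, $0<\alpha<2$, that it can produce, allowing arbitrary spectral constraints for $q\ge1$ and convex potentials for $q<1$. If the total variation distance between such a stable ensemble and a maximum entropy ensemble stays bounded away from one as the size grows, the level density of the stable matrix tends to a semicircle with a nonrandom center and an $\alpha/2$-stable variance. Every $\alpha$ is reached with $q>1$, and none with $q=1$.

The Gaussian ensembles of random matrix theory [1] can be obtained in two ways. They maximize the Shannon entropy at a given mean of $\operatorname{tr}H^2$, as Balian showed [2], and they are stable under addition. Bertuola, Bohigas and Pato [3] sought to keep both properties in the presence of heavy tails. They, and independently Toscano, Vallejos and Tsallis [4], retained the quadratic constraint and replaced the entropy by that of Tsallis. For $q>1$ the result is a Gaussian Orthogonal Ensemble (GOE) with a random variance, whose entries have power law tails.

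This letter asks which stable ensembles the principle can produce when the constraint is also free. For $q\ge1$ we allow any measurable constraint, depending in any way on the size $N$. We require only that the maximum entropy ensemble and the stable one do not become mutually singular. This already forces the structure found in [3]: the spectrum of each matrix is a semicircle, and only its radius fluctuates. Conversely, a small deformation of the quadratic constraint yields a stable ensemble of any index, with an error that vanishes in total variation.

Invariant stable ensembles form a much larger family. At fixed $N$ they depend on an arbitrary invariant measure on a sphere; see Kieburg and Zhang [5] for the unitary case. The construction of [6] gives stable ensembles with nonrandom, free Lévy level densities, and ensembles of the form $e^{-\operatorname{tr}V(H)}$ have been proposed as Lévy matrices in [7,8]. Two earlier results suggest an obstruction. Lévy proved that the Wishart law is not infinitely divisible [9]. Kieburg and Monteleone found, by simulation and supersymmetry, that free stability need not make the tail statistics stable [10]. Our result is asymptotic, applies to all invariant stable ensembles at once, and includes the nonextensive entropies.

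The proof is a count. In a maximum entropy ensemble, the value of the probability density at $H$ determines the smooth linear statistics of $H$ up to logarithmic errors. We deduce that such an ensemble can cover only about $N$ distinguishable spectra of a stable one, and a fluctuating radius uses all of them. The rigidity estimate combines the superposition of two orthogonal ensembles [11] with the concentration method of Breuer and Duits [12]. The estimate on stable laws uses Lewis's change of coordinates [13] and the known technique of varying the sizes of jumps [14].

Let $H$ be a real symmetric $N\times N$ matrix, with $f=N(N+1)/2$ independent entries. We write $\tau(H)=N^{-1}\operatorname{tr}H$ and $H^\circ=H-\tau(H)I$, and $\|H\|$ is the operator norm. The variational problem for

$$S_q=\frac{1-\int dH\,P^q(H)}{q-1},\tag{1}$$

with prescribed $q$-averages of traces $\operatorname{tr}V_i(H)$, leads to

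$$P(H)=Z^{-1}\left[1+(q-1)\operatorname{tr}V(H)\right]_+^{1/(1-q)}.\tag{2}$$

The constraints and their multipliers have been absorbed in one Borel potential $V:\mathbb R\to(-\infty,\infty]$. For $q>1$ the bracket is required to be positive. At $q=1$ we have a *Gibbs ensemble* $Z^{-1}e^{-\operatorname{tr}V(H)}$.

By a *maximum entropy ensemble* we mean a probability density of either of the forms

$$P(H)=\int w(d\xi)\,Z_\xi^{-1}e^{-\xi\operatorname{tr}V(H)},\qquad V\text{ arbitrary},\tag{3}$$

$$P(H)=\Phi(\operatorname{tr}V(H)),\qquad \Phi\text{ nonincreasing},\quad V\text{ convex}.\tag{4}$$

Here $w$ is any probability measure on the values $\xi>0$ for which $0<Z_\xi<\infty$. The first form contains the superstatistical ensembles [15] and, by the Gamma integral used in [3], all of (2) with $q\ge1$. The second contains (2) with $q<1$ and convex $V$, and the bounded trace ensemble.

An ensemble $Q$ is $\alpha$-stable if, for each $n$, the sum of $n$ independent copies has the law of $n^{1/\alpha}H$ plus a constant matrix. We compare ensembles through their overlap $\Omega(P,Q)=\int\min(dP,dQ)$, which is one minus their total variation distance. Throughout, $0<\alpha<2$ is fixed, and $T$ is the positive stable variable with $\mathbb E e^{-xT}=\exp(-x^{\alpha/2})$.

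**Theorem 1.** *Let $Q_N$ be orthogonal invariant $\alpha$-stable ensembles and $P_N$ maximum entropy ensembles, with $\Omega(P_N,Q_N)$ bounded away from zero along a sequence $N\to\infty$. Draw $H$ from $Q_N$ and put $R^2=N^{-1}\operatorname{tr}(H^\circ)^2$. There are constants $a_N$ and $b_N>0$ such that $R^2/b_N^2$ converges in law to $T$ and, for every integer $j\ge1$ and every $\epsilon>0$,*

$$\left|\operatorname{tr}\left(\frac{H-a_NI}{R}\right)^{j}-N\int_{-2}^{2}x^j\,\frac{\sqrt{4-x^2}}{2\pi}\,dx\right|\le N^\epsilon\tag{5}$$

*with probability tending to one.*

**Theorem 2.** *(i) If the $P_N$ are Gibbs ensembles, with any potentials, then $\Omega(P_N,Q_N)\to0$ for all orthogonal invariant $\alpha$-stable $Q_N$.*

*(ii) Let $G$ be a GOE matrix independent of $T$, and let $Q_N$ be the law of $\sqrt T\,G$, which is $\alpha$-stable. There are $q_N>1$ and even polynomials $V_N$ for which (2) satisfies $\Omega(P_N,Q_N)\to1$.*

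In particular, consider an invariant $\alpha$-stable ensemble whose level density converges in probability to a nonrandom law other than a point mass. It is asymptotically singular to every maximum entropy ensemble. Otherwise (5) and convergence of types would make $R$ tend to a positive constant along a subsequence, whereas $T$ is random.

In the proofs we drop the index $N$ and take $N$ large. Constants $C,c>0$ may depend on $\alpha$ and on fixed integers $j,k$, but not on $N$ or the ensembles. The letter $L$ denotes a power of $\log N$ whose exponent has the same dependence. "With high probability" means with probability tending to one, and $O_{\rm P}$ denotes a bound in probability.

We begin with the rigidity of Gibbs ensembles. Call a real function $g$ *$D$-regular* on a set if, for some $z$ with $\operatorname{Im}z>0$,

$$|g(x)-g(y)|\le D\,|u(x)-u(y)|,\qquad u(x)=\frac{x-z}{x-\bar z},\tag{6}$$

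on that set. A Lipschitz function equal to a single constant outside a bounded interval is $D$-regular on $\mathbb R$ for some $D$. Translations and dilations of $x$ do not change $D$.

**Lemma 1.** *Let $H,H'$ be independent samples of a Gibbs ensemble, and let $y$ be the union of their spectra. Suppose that $g$ and $D$ are determined by $y$, and that $g$ is $D$-regular on $y$. Then, with absolute constants,*

$$\Pr\{|\operatorname{tr}g(H)-\operatorname{tr}g(H')|>\lambda D\}\le Ce^{-c\lambda}.$$

*Proof.* Condition on $y_1<\dots<y_{2N}$, and let $S$ be the set of indices belonging to $H$. The potential cancels. With $\Delta$ the Vandermonde determinant, the probability of $S$ is proportional to

$$|\Delta(y_S)\Delta(y_{S^c})|=|\Delta(y)|\,\Delta(y_S)^2\prod_{i\in S}\omega_i,\qquad \omega_i=\prod_{j\ne i}|y_i-y_j|^{-1}.$$

Thus $S$ is determinantal. Its kernel $K$ is the orthogonal projection onto the vectors $(\sqrt{\omega_i}\,p(y_i))_i$, where $p$ is a polynomial of degree less than $N$.

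Regard $u$ as a diagonal unitary matrix. The ranges of $K$ and $uKu^*$ share the $(N-1)$-dimensional space given by the polynomials that vanish at $z$. Hence $F=\sum_{i\in S}g(y_i)$ has conditional variance

$$\tfrac12\sum_{i,j}(g(y_i)-g(y_j))^2K_{ij}^2\le D^2\left(N-\operatorname{tr}KuKu^*\right)\le D^2.$$

For any determinantal process whose kernel is an orthogonal projection of finite rank, Theorem 3.1 of [12] gives

$$\Pr\{|F-\mathbb EF|\ge x\}\le2\exp\left[-c\min\left(\frac{x^2}{\operatorname{Var}F},\frac{x}{\sup|g|}\right)\right].$$

After subtracting a constant, $|g|\le2D$ on $y$. By symmetry between the two samples, $\operatorname{tr}g(H)-\operatorname{tr}g(H')=2(F-\mathbb E[F\mid y])$. ∎

Fix an integer $k$ and functions $g_1,\dots,g_k$ that are $D$-regular on $\mathbb R$. Both the functions and $D$ may depend on $N$. Put $\delta_N=N^{-1}\log^3N$, and let $\mathcal W$ be the set of matrices such that

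$$\|H^\circ\|\le\log N,\qquad|\operatorname{tr}g_j(H^\circ+E)-\operatorname{tr}g_j(H^\circ)|\le D\tag{7}$$

for all $j$ and all symmetric $E$ with $\|E\|\le\delta_N$. Call $H$ and $H'$ *neighbors* if

$$|\tau(H)-\tau(H')|\le2\delta_N,\qquad|\operatorname{tr}g_j(H^\circ)-\operatorname{tr}g_j(H'^\circ)|\le2D\log^2N\quad\text{for all }j.$$

Call a pair *bad* if both matrices lie in $\mathcal W$ and they are not neighbors. For two independent samples of any Gibbs ensemble,

$$\Pr\{\text{the pair is bad}\}\le Ce^{-c\log^2N}.\tag{8}$$

To see this, let $\bar\tau$ be the mean of $y$ and $d=\max_i|y_i-\bar\tau|$. The function $x$ is $d$-regular on $y$, with $z=\bar\tau+id$. Apply Lemma 1, with $\lambda=\log^2N$, to it and to each $g_j(x-\bar\tau)$. Outside the exceptional event, two matrices of $\mathcal W$ satisfy

$$N|\tau(H)-\tau(H')|\le d\log^2N,\qquad d\le\log N+\tfrac12|\tau(H)-\tau(H')|.$$

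So both centers lie within $\delta_N$ of $\bar\tau$, and (7) shows that the matrices are neighbors.

A maximum entropy ensemble need not be rigid as a whole, but it is rigid on the shells

$$J_l=\{H:l\le\log P(H)<l+1\},\qquad l\in\mathbb Z.$$

**Lemma 2.** *For any maximum entropy ensemble $P$ there are matrices $H_l$ such that, outside a set of $P$-measure at most $2/N$, every $H\in\mathcal W\cap J_l$ is a neighbor of $H_l$, for all $l$.*

*Proof.* We first show that $P=\int w(d\xi)P_\xi$, where each component $P_\xi$ is a nonincreasing function of $\operatorname{tr}V$ and is at most $3N$ times a Gibbs density. For (3) this is the definition.

For (4), $P$ is a mixture of uniform laws on sublevel sets of the convex function $\operatorname{tr}V(H)$. Let $U(s)$ be the volume of $\{\operatorname{tr}V\le s\}$. By the Brunn–Minkowski inequality, $U^{1/f}$ is concave above $\inf\operatorname{tr}V$. At a finite level $s_0$ in that range there is therefore $\xi\ge0$ with

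$$U(s)\le U(s_0)\left[1+\xi(s-s_0)/f\right]_+^f\quad\text{for all }s.$$

If $\xi>0$, then

$$Z_\xi=\xi\int e^{-\xi s}U(s)\,ds\le U(s_0)e^{-\xi s_0}\,\frac{e^ff!}{f^f}\le3N\,U(s_0)e^{-\xi s_0},$$

which is the required domination. If $\xi=0$, or if $s_0$ is an endpoint of the range, the sublevel set consists, up to a null set, of the matrices with spectrum in an interval. Its uniform law is itself a Gibbs ensemble.

By (8), bad pairs have probability at most $N^{-3}$ under each $P_\xi\otimes P_\xi$. All the components order the matrices in the same way, so

$$\min(P(H),P(H'))=\int w(d\xi)\min(P_\xi(H),P_\xi(H'))\le\int w(d\xi)\sqrt{P_\xi(H)P_\xi(H')}.$$

On a shell of positive probability, the Cauchy–Schwarz inequality now gives, for almost all $H,H'\in J_l$,

$$\frac{P(H)P(H')}{P(J_l)}\le e\int w(d\xi)\,\frac{P_\xi(H)P_\xi(H')}{P_\xi(J_l)}.\tag{9}$$

Components with $P_\xi(J_l)=0$ are omitted.

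To sum (9) over $l$ we need a bound for pairs conditioned on their shell. For this, note that the proof of (8), run with $\lambda=\frac14\log^2N$, gives the same estimate with both tolerances in the definition of neighbors halved. If $P_\xi(\mathcal W)\ge N^{-4}$, Fubini's theorem then provides one matrix that is within the halved tolerances of all of $\mathcal W$, except for a set of $P_\xi$-measure at most $N^{-4}$. If $P_\xi(\mathcal W)<N^{-4}$, take $\mathcal W$ itself as the exceptional set. In both cases every bad pair has a member in a set of $P_\xi$-measure at most $N^{-4}$.

Let $\pi_l$ be the $P\otimes P$-measure of the bad pairs in $J_l\times J_l$. Integrating (9) over these pairs and summing, we get

$$\sum_l\pi_l/P(J_l)\le2eN^{-4}.$$

The shells with $P(\mathcal W\cap J_l)<P(J_l)/N$ carry at most $1/N$ of the mass of $\mathcal W$. In every other shell, choose $H_l\in\mathcal W\cap J_l$ whose bad partners in $J_l$ have measure at most

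$$\pi_l/P(\mathcal W\cap J_l)\le N\pi_l/P(J_l).$$

Summing over $l$ proves the lemma. ∎

Consider now the stable ensemble $Q$. It is a drift plus a compensated sum of Poisson jumps $X_i$, whose intensity satisfies $\nu(rA)=r^{-\alpha}\nu(A)$ [16]. By uniqueness of this representation, $\nu$ is orthogonal invariant. If $\nu$ lives on a hyperplane then $\Omega=0$, so we exclude this case. Then $Q$ has a density, also denoted $Q$.

For a continuous function $\phi$, positively homogeneous of degree $j$, define its scale $s[\phi]$ by

$$\nu\{|\phi|>x\}=(s[\phi]/x)^{\alpha/j}.$$

In any polar decomposition $\nu=\alpha r^{-1-\alpha}dr\,\Lambda(d\theta)$, this is the $L^{\alpha/j}(\Lambda)$ quasinorm of $\phi$. For $j\ge2$, the sum $\sum_i|\phi(X_i)|$ is $s[\phi]$ times a positive $\alpha/j$-stable variable of fixed law.

Both classes of ensembles, and $\Omega$, are unchanged under $H\mapsto(H-aI)/b$. We rescale so that $\nu\{\|X^\circ\|>1\}=1$, and set

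$$s_1=s[\tau]>0,\qquad\|X\|_*=\max\left(\|X^\circ\|,|\tau(X)|/s_1\right).$$

Then $\nu\{\|X\|_*>1\}\le2$. We compensate the jumps with $\|X\|_*\le1$. The drift is then a multiple of $I$, which we subtract.

By invariance, the traceless parts need no compensation, so $H^\circ=\sum_iX_i^\circ$ as a limit in probability. Given the spectra of the jumps, the terms are centered and are rotated by independent Haar matrices. Symmetrization and the matrix Khintchine inequality [17] give, for independent centered symmetric matrices,

$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le C\log N\sum_i\mathbb E\|Y_i\|^2.\tag{10}$$

Since $\sum_i\|X_i^\circ\|^2=O_{\rm P}(1)$, this bounds $H^\circ$. A variance bound for the compensated jumps controls the trace. We obtain

$$\|H^\circ\|=O_{\rm P}(\sqrt{\log N}),\qquad\tau(H)=O_{\rm P}(s_1).\tag{11}$$

**Lemma 3.** *There is an interval $\mathcal I$ of length $Cf\log N$ that contains $\log Q(H)$ with high probability. There is also a matrix $B$, with $\|B\|_*\le C\log N$, for which*

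$$\Theta_tH=B+e^t(H-B)$$

*has a law at total variation distance $o(1)$ from $Q$, uniformly for $|t|\le t_N=1/(N\log^2N)$.*

*Proof.* Among Euclidean norms $|\cdot|$ on $\mathbb R^f$ with a given volume of the unit ball, minimize $\nu\{|X|>1\}$. A minimum exists because $\nu$ spans the space. The first order condition says that the angular measure is isotropic. After rescaling this norm,

$$\nu=M\alpha r^{-1-\alpha}dr\,\Lambda(d\theta),\qquad\int\theta\otimes\theta\,d\Lambda=\frac{\rm Id}{f},\qquad M=f\log^2N,$$

where $\Lambda$ is a probability measure on the unit sphere. As $\alpha<2$,

$$\int|\langle S,\theta\rangle|^\alpha d\Lambda\ge|S|^\alpha/f.\tag{12}$$

On the other hand, $\int\|\theta\|_*^\alpha d\Lambda\le2/M$. A linear functional dominated by $\|\cdot\|_*$ therefore has Euclidean norm at most one, and so $\|X\|_*\le|X|$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Splitting off the finite intensity $\chi(|X|)^2\nu$ gives

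$$H=\sum_{i=1}^nr_i\theta_i+Y-v,\qquad v=\int_{\|X\|_*\le1}\chi(|X|)^2X\,d\nu.$$

All the random variables here are independent. The number $n$ is Poisson with mean between $M$ and $4M$. The $\theta_i$ have law $\Lambda$, and the $r_i$ have density $\psi^2\propto\chi(r)^2r^{-1-\alpha}$. Finally $\mathbb E|Y|^2\le CM$.

If $\alpha\le1$, splitting the integral at $\|X\|_*=1/M$ gives $\|v\|_*\le C\log N$, and we put $B=-v$, $Y'=Y$. If $\alpha>1$, isotropy gives $|v|\le CM/\sqrt f$, and we put $B=0$, $Y'=Y-v$. In both cases

$$H-B=\sum_{i=1}^nr_i\theta_i+Y',\qquad\mathbb E|Y'|^2\le CM^2/f.$$

By (12), the characteristic function of $Q$ is bounded by $e^{-c|S|^\alpha}$. In these coordinates, therefore, $Q\le e^{Cf\log N}$. With high probability $H$ lies in a ball about $B$ of radius $N^C$, whose volume is at most $e^{Cf\log N}$. This gives the lower bound $Q(H)\ge e^{-Cf\log N}$ with high probability. A linear change of coordinates only translates $\log Q$, which proves the first claim.

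Let $A=\sum_i\theta_i\otimes\theta_i$. Given $n$, the matrix Chernoff bound [17] states that $A\ge n/(2f)$ except with probability at most $fe^{-n/(8f)}$. Hence, with high probability, the numbers $h_i=\langle\theta_i,A^{-1}Y'\rangle$ satisfy

$$\sum_ih_i\theta_i=Y',\qquad\sum_ih_i^2\le4f|Y'|^2/M=O_{\rm P}(M).$$

Given $n$, the $\theta_i$ and $Y'$, applying $\Theta_t$ amounts to replacing each $r_i$ by $e^tr_i+(e^t-1)h_i$. Both $\psi'$ and $r\psi'$ are square integrable, so this moves the square root of the density of $r_i$ by at most $C|t|(1+|h_i|)$ in $L^2$. Squared Hellinger distances are subadditive over products. The conditional total variation distance is thus at most

$$C|t|\Big(n+\sum_ih_i^2\Big)^{1/2}=O_{\rm P}(t_N\sqrt M),$$

and $t_N\sqrt M\to0$. ∎

We can now make the count.

**Lemma 4.** *Suppose $Q(\mathcal W)\to1$, and let $\mathcal A$ be any event of high probability, possibly depending on the jumps. For every maximum entropy ensemble $P$,*

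$$\Omega(P,Q)\le o(1)+CN\log^4N\,\sup_{c_0,\dots,c_k}\Pr(\mathcal A\cap\mathcal C),\tag{13}$$

*where $\mathcal C$ is the event*

$$|\tau(H)-c_0|\le2\delta_N+s_1/N,\qquad|\operatorname{tr}g_j(H^\circ)-c_j|\le3D\log^2N\quad\text{for all }j.$$

*Proof.* Let $\mathcal G$ consist of the matrices of $\mathcal W$ that are neighbors of the $H_l$ of their shell and satisfy

$$\log Q\in\mathcal I,\qquad|\log P-\log Q|\le\log N.$$

The set where the last inequality fails contributes at most $2/N$ to the overlap. Lemmas 2 and 3 therefore give, uniformly for $0\le t\le t_N$,

$$\Omega\le Q(\mathcal G)+o(1)\le\Pr\{\Theta_tH\in\mathcal G\}+o(1).$$

The density of $\Theta_{-t}H$ is $e^{ft}Q\circ\Theta_t$. By Lemma 3 and (11), with high probability and uniformly in $t$,

$$|\log Q(\Theta_tH)+ft-\log Q(H)|\le1,\qquad\|\Theta_tH-H\|_*\le1/N.$$

We may also assume that $\mathcal A$ holds and $H\in\mathcal W$.

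Suppose then that $\Theta_tH\in\mathcal G\cap J_l$. The integer $l$ belongs to a fixed set of at most $Cf\log N$ values. The event $\mathcal C$ holds with $c_0=\tau(H_l)$ and $c_j=\operatorname{tr}g_j(H_l^\circ)$. Moreover,

$$|\log Q(H)-ft-l|\le\log N+2.$$

For given $H$ and $l$, this last condition selects a fraction at most $C\log N/(ft_N)$ of $[0,t_N]$. Averaging over $t$ and summing over $l$ gives (13). ∎

We turn to the proof of Theorem 1, and apply (13) first to moments. Write $m_j(A)=N^{-1}\operatorname{tr}A^j$, and let $\kappa_j(A)$ be the corresponding free cumulants [18]. They are polynomials in the moments and add under free convolution. We have $\kappa_1=\tau$ and $\kappa_2(A)=m_2(A^\circ)$. For $j\ge2$ they depend only on $A^\circ$, and $|\kappa_j(A)|\le C\|A^\circ\|^j$. The semicircle in (5) has $\kappa_2=1$ and all other cumulants zero. Put $s_j=s[\kappa_j]$, so that $s_j\le C$ for $j\ge2$. We claim that

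$$\kappa_j(H)=\sum_i\kappa_j(X_i)+O_{\rm P}(1/N),\qquad j\ge2.\tag{14}$$

Condition on the spectra of the jumps, and first keep finitely many of them. For a word $\mathbf i=(i_1,\dots,i_j)$, let $F_{\mathbf i}$ be $\operatorname{tr}X^\circ_{i_1}\cdots X^\circ_{i_j}$ minus $N$ times the mixed moment prescribed by freeness.

The orthogonal Weingarten expansion [19] expresses the mean of the normalized trace as a polynomial in the moments of the factors. Its coefficients are rational in $N$ and converge to the free ones, hence do so at rate $1/N$. The trace is also Lipschitz in the rotations, with constant $C\sqrt N\prod_r\|X^\circ_{i_r}\|$ in the Hilbert–Schmidt metric, and $SO(N)$ has Poincaré constant at most $C/N$ [20]. Together these give

$$\mathbb EF_{\mathbf i}^2\le C\prod_r\|X^\circ_{i_r}\|^2.$$

If an index occurs exactly once in the two words $\mathbf i,\mathbf i'$ taken together, averaging over its rotation gives $\mathbb EF_{\mathbf i}F_{\mathbf i'}=0$. In the remaining terms every index occurs at least twice, so

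$$\mathbb E\Big(\sum_{\mathbf i}F_{\mathbf i}\Big)^2\le C\Big(\sum_i\|X_i^\circ\|^2\Big)^j.$$

Fatou's lemma extends this to all the jumps. Thus the moments of $H^\circ$ are within $O_{\rm P}(1/N)$ of those of the free convolution. The latter are $O_{\rm P}(1)$, and (14) follows.

Put $K_1=\tau(H)$ and $K_j=\sum_i\kappa_j(X_i)$ for $j\ge2$. Let $\mathcal J\subset\{1,\dots,k\}$ be a set of indices with $s_j>0$. We show that $(K_j/s_j)_{j\in\mathcal J}$ has a bounded density. For real $x_j$,

$$\int_0^\infty\Big[1-\cos\sum_{j\in\mathcal J}x_jr^j\Big]\frac{dr}{r^{1+\alpha}}\ge c\max_j|x_j|^{\alpha/j}.$$

Indeed, scaling reduces this to the compact set $\max_j|x_j|=1$, on which the integral over $[1,2]$ is continuous and positive. Integrate the inequality over the directions $\theta$ of the jumps, with $x_j=u_j\kappa_j(\theta)/s_j$. It bounds the characteristic function at $(u_j)$ by $\exp(-c\max_j|u_j|^{\alpha/j})$. The density is therefore at most $C$.

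Take $g_j(x)=x^j\zeta(x/\log N)$ for $j\le k$, where $\zeta$ is smooth, compactly supported and equal to one on $[-2,2]$. With $D=\log^{k+3}N$, these functions are $D$-regular and $\mathcal W=\{\|H^\circ\|\le\log N\}$. Let $\mathcal A$ be the event that $H\in\mathcal W$ and that the errors in (14), for $j\le k$, are at most $N^{-1}\log N$.

On $\mathcal A\cap\mathcal C$, the first $k$ moments of $H^\circ$ are bounded by $L$ and confined to fixed intervals of length $L/N$. Each $K_j$ is then confined to an interval of length $L(1+s_j)/N$. Since $\Omega$ is bounded below, (13) and the density bound give

$$\prod_{j\in\mathcal J}\big[N\min(s_j,1)\big]\le NL\tag{15}$$

for every fixed finite $\mathcal J$. This is trivially true also when some $s_j$ vanishes.

Inequality (15) is the central estimate. It remains to show that the second cumulant saturates it, that is,

$$s_2\ge N^{-\epsilon}\quad\text{for every }\epsilon>0\text{ and all large }N.\tag{16}$$

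Suppose instead that $s_2<N^{-\epsilon}$ along a subsequence. For even $j$, let $p_j$ be the scale of $\operatorname{tr}(X^\circ)^j$. By our normalization, it is the $L^{\alpha/j}$ quasinorm of $\operatorname{tr}\theta^j$ under a probability measure on traceless matrices with $\|\theta\|=1$. Hence $N\ge p_2\ge p_4\ge\dots\ge1$. On a further subsequence the limits

$$e_j=\lim\frac{\log p_j}{\log N}$$

exist, and they decrease to some $e_\infty\ge0$.

Consider first $e_\infty>0$. For a traceless matrix and even $j\ge4$, the difference $\kappa_j-m_j$ is a combination of products of at least two moments, each of order at least two. Log-convexity of absolute moments gives $|\kappa_j-m_j|\le Cm_2m_{j-2}$. By Hölder's inequality,

$$p_j\le C(Ns_j+s_2p_{j-2}).$$

For all large even $j$ we have $e_{j-2}-e_j<\epsilon$, so the last term is $o(p_j)$ and $Ns_j\ge N^{e_\infty-o(1)}$. Taking more than $1/e_\infty$ such indices contradicts (15).

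Consider now $e_\infty=0$. In this case the extreme eigenvalues of $H^\circ$ are those of the individual jumps, as we show next. Let $\mathcal N(\rho)$ count the eigenvalues of modulus greater than $\rho$ in all the $X_i^\circ$ together. For even $j$,

$$\mathcal N(\rho)\le\rho^{-j}\sum_i\operatorname{tr}(X_i^\circ)^j=O_{\rm P}(\rho^{-j}p_j).$$

Therefore, for every $\gamma>0$ and all sufficiently small $\sigma>0$,

$$\mathcal N(N^{-\sigma})\le N^\gamma\quad\text{with high probability}.\tag{17}$$

Choose $\rho=N^{-\sigma}$ so that (17) holds with $\gamma=1/4$. Split $X_i^\circ=X_i'+X_i''$, where $X_i'$ carries the eigenvalues of modulus greater than $\rho$. The scalar part of $\sum_iX_i''$ is minus that of $\sum_iX_i'$, which is $O_{\rm P}(N^{-3/4})$. Its traceless part has norm $O_{\rm P}(\rho^{1-\alpha/2}\sqrt{\log N})$, by (10) and

$$\mathbb E\sum_i\min(\rho,\|X_i^\circ\|)^2=C\rho^{2-\alpha}.$$

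Next write $\sum_iX_i'=W\operatorname{diag}(y)W^{\rm T}$, where $y$ lists the $\mathcal N(\rho)$ retained eigenvalues and the columns of $W$ are their unit eigenvectors. Columns from the same jump are orthogonal. Columns from different jumps are independent and uniform. Given the spectra,

$$\mathbb E\|W^{\rm T}W-I\|_{\rm HS}^2\le\mathcal N(\rho)^2/N,$$

so $W$ is within $O_{\rm P}(N^{-1/4})$ of an isometry. By Weyl's inequality there is $\beta\in(0,1/4)$ such that, with high probability, the ordered eigenvalues of $H^\circ$ are within $N^{-\beta}$ of the list $y$ completed by zeros.

Use (17) again to choose $0<\sigma'\le\min(\sigma,\beta/3)$ such that $\eta=N^{-\sigma'}$ satisfies $\mathcal N(\eta)\le N^{\beta/3}$ with high probability. Let $g$ vanish for $|x|\le2$, equal one for $|x|\ge3$, and be linear in between. The functions $g_j(x)=g(2^{-j}x/\eta)$, $1\le j\le k$, are $D$-regular with an absolute $D$. Put $\Sigma_j=\sum_i\operatorname{tr}g_j(X_i^\circ)$. On an event $\mathcal A$ of high probability,

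$$|\operatorname{tr}g_j(H^\circ+E)-\Sigma_j|\le2N^{-\beta}\eta^{-1}\mathcal N(\eta)\le2N^{-\beta/3}$$

for all $\|E\|\le\delta_N$. Thus $Q(\mathcal W)\to1$, and on $\mathcal A\cap\mathcal C$ each $\Sigma_j$ lies in a fixed interval of length $C\log^2N$.

A jump with $3\cdot2^j\eta\le\|X^\circ\|\le4\cdot2^j\eta$ contributes at least one to $\Sigma_j$ and nothing to $\Sigma_{j+1},\dots,\Sigma_k$. The number of such jumps is Poisson with mean at least $c\eta^{-\alpha}$, so it takes any one value with probability at most $C\eta^{\alpha/2}$. Draw these jumps from an infinite independent sequence, and condition on that sequence and on all other jumps. At most $C\log^2N$ values of their number put $\Sigma_j$ in its interval. Applying this successively for $j=1,\dots,k$ gives

$$\Pr(\mathcal A\cap\mathcal C)\le\left(CN^{-\alpha\sigma'/2}\log^2N\right)^k.$$

For $k>2/(\alpha\sigma')$, (13) yields $\Omega\to0$. This contradiction proves (16).

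Now take $\mathcal J=\{2,j\}$ in (15). With (16), it gives $s_j\le N^{-1+\epsilon}$ for every $j\ne2$, every $\epsilon>0$ and large $N$. By (11) and (14), $\kappa_j(H)=O_{\rm P}(N^{-1+\epsilon})$ for $j\ne2$. Also

$$R^2/s_2=K_2/s_2+O_{\rm P}\big(1/(Ns_2)\big),$$

where $K_2/s_2$ has the law of a fixed multiple of $T$ and the error tends to zero. The matrix $H/R$ therefore has second cumulant one, and each of its other cumulants is $O_{\rm P}(N^{-1+\epsilon})$ for every $\epsilon>0$. Passing to moments and undoing the normalization proves Theorem 1. ∎

For Theorem 2(i), suppose that $\Omega$ stays bounded away from zero along a subsequence, and use the statistic $g(x)=x^2\zeta(x/\log N)$. We have just shown that $Ns_2\ge\sqrt N$ and that $\operatorname{tr}(H^\circ)^2/(Ns_2)$ has a limit law without atoms. Two independent samples of $Q$ thus form a bad pair with high probability. By (8),

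$$\Omega^2\le(P\otimes P)\{\text{bad}\}+(Q\otimes Q)\{\text{not bad}\}\to0,$$

which is a contradiction.

For Theorem 2(ii), normalize $G$ so that $m_2(G)\to1$ in probability. The characteristic function of $\sqrt T\,G$ has the form $\exp[-(c_N\operatorname{tr}S^2)^{\alpha/2}]$, so its law is stable. Write $H=\sqrt x\,\Xi$ with $m_2(\Xi)=1$. Then $dH\propto x^{f/2-1}dx\,d\Xi$, where $d\Xi$ is the uniform probability on the sphere. Under $Q$, the variables $x$ and $\Xi$ are independent, $\Xi$ is uniform, and the density of $x$ tends in $L^1$ to the density $h$ of $T$.

Let $\varphi$ be an even polynomial with $\varphi(0)>0$ and positive leading coefficient, so that $\varphi(y)\ge c_\varphi-C_\varphi y^2$ with positive constants. Take

$$\mu=\frac1{q-1}=\frac f2+1,\qquad P(H)\propto\left[N^{-1}\operatorname{tr}\left(H^2+\varphi(H)/\mu\right)\right]^{-\mu}.\tag{18}$$

For large $N$ this has the form (2) with an even polynomial $V$. Its unnormalized density with respect to $dx\,d\Xi$ is

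$$x^{-2}\left[1+\frac{\operatorname{tr}\varphi(\sqrt x\,\Xi)}{N\mu x}\right]^{-\mu}\le4^{C_\varphi}\,(x+c_\varphi/2)^{-2}.$$

By Wigner's theorem and dominated convergence, it tends in $L^1$ to

$$x^{-2}e^{-p(x)/x},\qquad p(x)=\int_{-2}^2\varphi(\sqrt x\,y)\frac{\sqrt{4-y^2}}{2\pi}\,dy.\tag{19}$$

Every polynomial $p$ with positive constant and leading coefficients arises in this way.

It remains to approximate $h$ by functions (19). First approximate it in $L^1$ by a function that vanishes beyond some $x_0$, is positive and continuous on $(0,x_0]$, and equals $x^{-2}e^{-1/x}$ near zero. On $(0,x_0]$ this function is $x^{-2}e^{-p_0(x)/x}$, with $p_0$ continuous on $[0,x_0]$ and $p_0(0)=1$. Approximate $p_0$ uniformly by a polynomial, then add $(x/x_0)^n$ and let $n\to\infty$ to remove the mass beyond $x_0$. Dominated convergence applies at both steps. Letting $\varphi$ vary sufficiently slowly with $N$ gives $\Omega\to1$. ∎

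To summarize, when a maximum entropy ensemble (3) or (4) keeps a positive overlap with an orthogonal invariant $\alpha$-stable ensemble, the spectrum of the latter is asymptotically a semicircle of random radius. After centering and scaling, its mean level density converges weakly to

$$\bar\rho(E)=\mathbb E\left[\frac{\sqrt{(4T-E^2)_+}}{2\pi T}\right].$$

This is the mixture of semicircles of [3], with the inverse Gamma law of the variance replaced by a stable law. The two laws agree for $\alpha=1$, and the deformation (18) supplies the other indices. Shannon's entropy reaches none of them, and stable ensembles with a nonrandom free Lévy density are out of reach of both (3) and (4).

Two questions remain open. Our argument does not cover nonconvex potentials with $q<1$. Also, Theorem 1 identifies each trace to within $N^\epsilon$, but does not identify the whole law. We do not know whether an overlap tending to one forces the stable ensemble to approach $a_NI+b_N\sqrt T\,G$ in total variation.

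**References**

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] R. Balian, Nuovo Cimento B **57**, 183 (1968).

[3] A. C. Bertuola, O. Bohigas and M. P. Pato, Phys. Rev. E **70**, 065102(R) (2004).

[4] F. Toscano, R. O. Vallejos and C. Tsallis, Phys. Rev. E **69**, 066131 (2004).

[5] M. Kieburg and J. Zhang, arXiv:2110.14877.

[6] F. Benaych-Georges, Ann. Probab. **33**, 1134 (2005); T. Cabanal-Duvillard, Electron. J. Probab. **10**, 632 (2005).

[7] Z. Burda, R. A. Janik, J. Jurkiewicz, M. A. Nowak, G. Papp and I. Zahed, Phys. Rev. E **65**, 021106 (2002).

[8] M. Tierz, arXiv:cond-mat/0106485.

[9] P. Lévy, Proc. Cambridge Philos. Soc. **44**, 295 (1948).

[10] M. Kieburg and A. Monteleone, arXiv:2103.00817.

[11] J. Gunson, J. Math. Phys. **3**, 752 (1962); P. J. Forrester and E. M. Rains, arXiv:solv-int/9907008.

[12] J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014); arXiv:1301.2061.

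[13] D. R. Lewis, Studia Math. **63**, 207 (1978); G. Schechtman and A. Zvavitch, Math. Nachr. **227**, 133 (2001).

[14] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals* (AMS, 1998).

[15] C. Beck and E. G. D. Cohen, Physica A **322**, 267 (2003); A. Y. Abul-Magd, arXiv:cond-mat/0510494.

[16] K. Sato, *Lévy Processes and Infinitely Divisible Distributions* (Cambridge, 1999).

[17] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[18] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006).

[19] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[20] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Sec. 4.4.
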